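\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title[The Phase Transition in Sparse Neural Encoding]{An Elementary Proof of the Phase Transition in Sparse Neural Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A layer of threshold neurons can store more associations when its targets are sparse. Baldi and Vershynin proved that, for $K$ Gaussian inputs in $\R^n$ and targets of density $q$, storage undergoes a phase transition at $2Kq\log(K/n)=n$. Their proof depends on the Donoho--Tanner theorem, on conic integral geometry, and on a sharp form of Gluskin's theorem. We give a short, self-contained proof that uses none of these results, and no Gaussian comparison inequality. Below the threshold, Maurey's sampling argument reduces the problem to a union bound and an explicit Gaussian integral. Above the threshold, a leave-one-out argument suffices.
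\end{abstract}

\maketitle

\section{Introduction}

Many neural systems recode a dense stimulus as a pattern in which few neurons are active. Baldi and Vershynin \cite{BV} identified a computational benefit of such codes: the sparser the targets, the more memories a threshold map can hold. Their main result, \cite[Theorem~3.3]{BV}, locates the storage limit with its exact constant. This note derives that theorem from first principles.

\subsection{Storage Capacity}

With balanced random labels, a threshold neuron with $n$ inputs stores about $2n$ patterns \cite{Cover}. Gardner \cite{Gardner} treated biased patterns by the replica method. For Gaussian inputs and $K$ proportional to $n$, Cand\`es and Sur \cite{CS} determined the separability threshold rigorously, using the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT}. The theorem of \cite{BV} concerns the sparse regime, where $K/n\to\infty$, and it allows many output neurons.

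\subsection{Random Polytopes and Sparse Recovery}

In \cite{BV}, storage below the threshold is deduced from the theorem of Donoho and Tanner \cite{DT} on faces of Gaussian polytopes, which rests on asymptotics for internal and external angles. A probability bound from \cite{ALMT} is added to handle many outputs. Failure above the threshold is deduced from a sharpening of Gluskin's theorem \cite{Gluskin} that a Gaussian polytope contains a large ball.

The shortest earlier route known to us to sharp bounds of the Donoho--Tanner type combines a Gaussian width computation with Gordon's escape theorem \cite{Gordon}; see \cite{Stojnic,CRPW}. Gordon's theorem in turn requires a min-max comparison inequality for Gaussian processes and concentration of measure. Cand\`es and Recht \cite{CR} gave an elementary argument for sparse recovery, but in the present notation it has $\log K$ in place of $\log(K/n)$. This loses a factor of two when $K=n^2$, and an unbounded factor when $K=n^{1+o(1)}$.

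The aim here is to reach the sharp threshold by elementary means. Both halves of the theorem will be reduced to asking whether a single point lies in a Gaussian polytope. The main step is Lemma~\ref{lem: outside}, which we have not seen elsewhere. It uses Maurey's empirical method \cite{Pisier}, and it is close in spirit to the volume bounds for polytopes with few vertices of Elekes \cite{Elekes} and Carl and Pajor \cite{CP}. The observation is that a very small sample, together with a suitable quadratic test, retains the exact constant.

The remaining ideas are known. First, the projection that collapses a prospective face to a point is standard; see \cite[Theorem~3.2]{HMR}, \cite[Section~1.5]{KZ} and \cite{Leroux}. Second, the use of the centroid as an obstruction to separability comes from \cite{BV}. Third, Lemma~\ref{lem: inside} is a weak form of an estimate of Hayakawa, Lyons and Oberhauser \cite{HLO}, who also argue through the nearest point of the convex hull. We prove it by the double counting behind the sampling lemma of G\"artner and Welzl \cite{GW}.

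\section{Basic Framework and Notation}

\subsection{Threshold Maps and Convex Hulls}\label{s: hulls}

A \emph{threshold map} from $\R^n$ to $\{0,1\}^m$ has the form $F(x)=h(Wx-b)$, where $W$ is an $m\times n$ matrix, $b\in\R^m$, and the Heaviside function $h$ acts on each coordinate. We say that $F$ \emph{stores} the pairs $(x_i,y_i)$ if $F(x_i)=y_i$ for every $i$.

For a given output coordinate, color $x_i$ \emph{white} if that coordinate of $y_i$ is $1$, and \emph{black} otherwise. The pairs can be stored exactly when, for each of the $m$ colorings, the white and black convex hulls are disjoint. Indeed, a threshold function partitions $\R^n$ into two convex sets, and two disjoint polytopes can be strictly separated by a hyperplane. This criterion is symmetric in the two colors.

\subsection{Notation and Standard Facts}

Norms are Euclidean, logarithms are natural, and $a\gg b$ stands for $b/a\to0$. Besides the law of large numbers and Markov's inequality, we use three textbook facts:
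\begin{enumerate}
\item If $v\sim N(0,I_d)$ and $t<1$, then $\E\exp(t\norm{v}^2/2)=(1-t)^{-d/2}$.
\item (Chernoff) A binomial variable $s$ with mean $\mu$ satisfies $\Pr{|s-\mu|>\eta\mu}\le2e^{-\eta^2\mu/3}$ for $0<\eta<1$.
\item (Carath\'eodory) Each point in the convex hull of a subset of $\R^n$ is a convex combination of at most $n+1$ of its elements.
\end{enumerate}

\section{Phase Transition}

\begin{question}\label{q}
Let $x_1,\ldots,x_K$ be standard Gaussian vectors in $\R^n$, and let $y_1,\ldots,y_K\in\{0,1\}^m$ have Bernoulli coordinates with parameter $q\in(0,1)$, all these variables being independent. Can a threshold map store the $K$ pairs $(x_i,y_i)$?
\end{question}

\begin{theorem}[Phase transition, Baldi and Vershynin]\label{thm: main}
Put $q_*\coloneqq\min(q,1-q)$ and fix $\e\in(0,1)$. Let $m$, $K$ and $q$ vary with $n\to\infty$ in such a way that $K\gg n$ and $Kq_*\gg\log(2m)$. With probability $1-o(1)$, Question~\ref{q} has the answer:
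\begin{enumerate}[1.]
\item \emph{Yes}, provided that $2Kq_*\log(K/n)(1+\e)<n$;
\item \emph{No}, provided that $2Kq_*\log(K/n)(1-\e)>n$.
\end{enumerate}
\end{theorem}

The statement printed in \cite{BV} has $q$ and $\log m$ in place of $q_*$ and $\log(2m)$. Its proof takes $q\le1/2$ and $Kq\to\infty$, and then the two statements are identical. We have made these conventions explicit because Part~2 is false without them. For $m=1$, $K=n^2$ and $q=1-K^{-2}$, all labels equal $1$ with probability $1-o(1)$. For $m=1$, $K=\lceil ne^n\rceil$, $q=1/K$ and $\e=1/4$, all labels equal $0$ with probability tending to $1/e$.

Both parts start with the same reduction. Exchanging the colors if necessary, assume $q=q_*\le1/2$, and write:
$$
L\coloneqq\log(K/n)\to\infty.
$$
Apply Chernoff's inequality with $\eta=(\log(2m)/(Kq))^{1/4}\to0$. Since $2me^{-\eta^2Kq/3}\to0$, with probability $1-o(1)$ the number $s$ of white points satisfies
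\begin{equation}\label{eq: s}
s=(1+o(1))Kq\to\infty
\end{equation}
uniformly over the $m$ colorings. We fix such labels from now on. The $x_i$ remain independent standard Gaussian vectors.

The centroid of the white points has distribution $N(0,I_n/s)$. The first lemma says when a point of this kind avoids a Gaussian polytope.

\begin{lemma}[A point outside a Gaussian polytope]\label{lem: outside}
Let $1\le k\le s$ be integers and put $\delta\coloneqq k/s$. If $v_1,\ldots,v_N\sim N(0,I_d)$ and $z\sim N(0,I_d/s)$ are independent, then:
$$
\Pr{z\in\conv(v_1,\ldots,v_N)}\le\binom{N+k-1}{k}(1+\delta-\delta^2)^{-d/2}.
$$
\end{lemma}

\begin{proof}
Put $u\coloneqq sz\sim N(0,sI_d)$ and $\theta\coloneqq1+2\delta-\delta^2$. This choice gives $\theta>\delta$ and:
\begin{equation}\label{eq: theta}
(\theta-\delta)^2=\theta-2\delta^3+\delta^4\le\theta.
\end{equation}
For each of the $\binom{N+k-1}{k}$ multisets $J=\{j_1,\ldots,j_k\}$ of indices from $\{1,\ldots,N\}$, define:
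$$
S_J\coloneqq\sum_{i=1}^kv_{j_i},\qquad
T_J\coloneqq\sum_{i=1}^k\norm{v_{j_i}}^2,\qquad
Q_J\coloneqq\theta\norm{u}^2+T_J-\norm{\theta u-S_J}^2.
$$

\medskip
{\bf Step 1. Sampling.}
Fix vectors for which $z=\sum_j\lambda_jv_j$ is a convex combination. Draw $j_1,\ldots,j_k$ independently according to the weights $\lambda_j$, and let $\E_\lambda$ denote the average over this draw. Then $S_J$ has mean $kz=\delta u$. Its summands are independent, so $\E_\lambda\norm{S_J-\delta u}^2\le\E_\lambda T_J$. By \eqref{eq: theta}:
$$
\E_\lambda\norm{\theta u-S_J}^2
=(\theta-\delta)^2\norm{u}^2+\E_\lambda\norm{S_J-\delta u}^2
\le\theta\norm{u}^2+\E_\lambda T_J.
$$
That is, $\E_\lambda Q_J\ge0$. So whenever $z$ lies in the convex hull, $Q_J\ge0$ for some $J$.

\medskip
{\bf Step 2. Union bound.}
Now fix $J$ and integrate $\exp(Q_J/(2s\theta))$, first over $u$. The term $\theta\norm{u}^2$ cancels the exponent in the density of $u$, which leaves:
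\begin{equation}\label{eq: integral}
\E_u e^{Q_J/(2s\theta)}
=\frac{e^{T_J/(2s\theta)}}{(2\pi s)^{d/2}}\int_{\R^d}e^{-\theta\norm{u-S_J/\theta}^2/(2s)}\,du
=\theta^{-d/2}e^{T_J/(2s\theta)}.
\end{equation}
By convexity of the exponential, whether or not $J$ has repeated indices:
\begin{equation}\label{eq: norms}
\E e^{T_J/(2s\theta)}
\le\frac1k\sum_{i=1}^k\E e^{\delta\norm{v_{j_i}}^2/(2\theta)}
=(1-\delta/\theta)^{-d/2}.
\end{equation}
Markov's inequality now gives $\Pr{Q_J\ge0}\le(\theta-\delta)^{-d/2}=(1+\delta-\delta^2)^{-d/2}$. Summing over $J$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Part~1 of Theorem~\ref{thm: main}]
Consider one coloring, with white points $x_1,\ldots,x_s$ and white centroid $x_0$. By \eqref{eq: s} and the hypothesis:
\begin{equation}\label{eq: sL}
sL\le\frac{(1+o(1))\,n}{2(1+\e)},\qquad\text{and in particular}\quad s=o(n).
\end{equation}

The centroid is independent of the differences $x_i-x_1$, $i\le s$, since it is jointly Gaussian and uncorrelated with them. Condition on these differences, and let $P$ be the orthogonal projection onto the orthogonal complement of their span. Its range has dimension $d>n-s$. It sends every white point to $z\coloneqq Px_0\sim N(0,I_d/s)$. It sends the $N=K-s$ black points to standard Gaussian vectors $v_1,\ldots,v_N$ in its range, independent of each other and of $z$. If the white and black hulls meet, then $z\in\conv(v_1,\ldots,v_N)$. So for $1\le k\le s$ and $\delta=k/s$, Lemma~\ref{lem: outside} yields:
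\begin{equation}\label{eq: meet}
\Pr{\text{the hulls meet}}\le\binom{K}{k}(1+\delta-\delta^2)^{-(n-s)/2}.
\end{equation}

Take $k=\lceil\e s/4\rceil$, so that $\delta=\e/4+o(1)$ and $k=o(n)$. By \eqref{eq: sL}:
$$
\log\binom Kk\le k\log\frac{eK}{k}=\delta sL+k\log\frac{en}{k}\le\frac{\delta n}{2(1+\e)}+o(n).
$$
Also $\log(1+\delta-\delta^2)\ge\delta-3\delta^2/2$, because $\log(1+t)\ge t-t^2/2$ for $t\ge0$. Hence the logarithm of the bound in \eqref{eq: meet} is at most:
$$
-\frac{\delta n}{2}\Big(\frac{\e}{1+\e}-\frac{3\delta}{2}\Big)+o(n)\le-\frac{\e^2n}{64}+o(n).
$$
Since $\log m=o(Kq)=o(n)$, a union bound shows that with probability $1-o(1)$ the hulls are disjoint for all $m$ colorings. By Section~\ref{s: hulls}, the pairs can then be stored.
\end{proof}

Above the threshold the white centroid is closer to the origin, and the black hull absorbs it. The centroid is independent of the black points, so we only need the black hull to contain one given point, rather than a whole ball. The following lemma, whose short proof is in Appendix~\ref{a: inside}, provides this.

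\begin{lemma}[A point inside a Gaussian polytope]\label{lem: inside}
Let $v_1,\ldots,v_N\sim N(0,I_n)$ be independent and let $g\sim N(0,1)$. For every fixed $z\in\R^n$ with $\norm{z}\le r$:
$$
\Pr{z\notin\conv(v_1,\ldots,v_N)}\cdot\Pr{g\ge r}\le\frac{n+1}{N+1}.
$$
\end{lemma}

\begin{proof}[Proof of Part~2 of Theorem~\ref{thm: main}]
Consider the first coloring. The white centroid $x_0$ has distribution $N(0,I_n/s)$, and the hypothesis and \eqref{eq: s} give $n/s\le(2-2\e+o(1))L$. By the law of large numbers, with probability $1-o(1)$:
$$
\norm{x_0}\le r\coloneqq\sqrt{(2-\e)L}.
$$
Condition on such an $x_0$. Integrating the normal density over $[r,r+1]$ shows that:
$$
\Pr{g\ge r}\ge\frac{1}{\sqrt{2\pi}}e^{-(r+1)^2/2}=e^{-(1-\e/2+o(1))L}.
$$
As $q\le1/2$, there are $N\ge K/3$ black points for large $n$, so $(n+1)/(N+1)\le6e^{-L}$. By Lemma~\ref{lem: inside}, the black hull misses $x_0$ with probability at most $e^{-(\e/2-o(1))L}=o(1)$. The white hull always contains $x_0$. Thus with probability $1-o(1)$ the hulls meet, and the pairs cannot be stored.
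\end{proof}

\section{Further Results}

\subsection{Faces of Gaussian Polytopes}

Suppose that $z\notin\conv(v_1,\ldots,v_N)$ in the proof of Part~1, and choose $w$ in the range of $P$ with $\ip{w}{z}>\max_j\ip{w}{v_j}$. The functional $\ip{w}{\cdot}$ is constant on the white points and strictly smaller on the black ones. So the right side of \eqref{eq: meet} also bounds the probability that $\conv(x_1,\ldots,x_s)$ is not a face of $\conv(x_1,\ldots,x_K)$. For $K\gg n$ and $s\to\infty$, this reproves the positive half of the Donoho--Tanner theorem quoted in \cite[Theorem~3.5]{BV}, with a failure probability exponentially small in $n$.

\subsection{Arbitrary Black Points}

In Part~1, the distribution of the black points enters only through \eqref{eq: norms}. Suppose instead that they are any fixed vectors of norm at most $(1+o(1))\sqrt n$. Projection does not increase norms and $d=n-o(n)$, so:
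$$
e^{T_J/(2s\theta)}\le e^{\delta d/(2\theta)+o(n)}\le(1-\delta/\theta)^{-d/2}e^{o(n)}.
$$
The rest of the proof is unchanged. Thus, if $K\gg n$, $s\to\infty$ and $2s\log(K/n)(1+\e)<n$, then $s$ independent standard Gaussian points can be separated from any $K-s$ prescribed points of such norm, with probability at least $1-e^{-\e^2n/64+o(n)}$.

\section{Conclusion and Open Problems}

The storage threshold of a sparse threshold map is decided by whether one point, the white centroid or its projection, falls in the black hull. The constant $2$ comes from balancing about $e^{\delta sL}$ multisets against a probability of about $e^{-\delta n/2}$ for each, with $\delta$ small.

The separate result \cite[Theorem~3.7]{BV} stores all sparse labelings simultaneously, with the constant $2e$ taken from \cite{DT}. Summing \eqref{eq: meet} over the possible sets of white points gives only a larger constant. It would be interesting to obtain $2e$ by an equally elementary argument.

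\appendix

\section{A point inside a Gaussian polytope: Proof of Lemma~\ref{lem: inside}}\label{a: inside}

Add an independent standard Gaussian vector $v_{N+1}$. Call an index $i$ \emph{essential} if deleting $v_i$ strictly increases the distance from $z$ to $\conv(v_1,\ldots,v_{N+1})$. By Carath\'eodory's theorem, the point of this hull nearest to $z$ is a convex combination of at most $n+1$ of the $v_i$, and no other index can be essential. By symmetry:
$$
\Pr{N+1\text{ is essential}}\le\frac{n+1}{N+1}.
$$

Now condition on $v_1,\ldots,v_N$ and suppose that their hull misses $z$. Let $p$ be its point nearest to $z$, and put $w\coloneqq(z-p)/\norm{z-p}$. With conditional probability $\Pr{g\ge r}$ we have:
$$
\ip{v_{N+1}}{w}\ge r\ge\ip{z}{w}>\ip{p}{w}.
$$
In that case $\ip{v_{N+1}-p}{z-p}>0$, so a small step from $p$ towards $v_{N+1}$ decreases the distance to $z$, and $N+1$ is essential. Therefore:
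$$
\Pr{N+1\text{ is essential}}\ge\Pr{z\notin\conv(v_1,\ldots,v_N)}\cdot\Pr{g\ge r}.
$$
Comparing the two bounds proves the lemma. \qed

\end{document}
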